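# The Trade-off between Marginal and Training-Set Conditional Validity with Right-Censored Data in Hölder Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction bound can be valid on average over the training data or conditionally on them. Si and Qiu (2025) obtain asymptotic versions of both guarantees for right-censored survival times from a single one-step estimator. We study how small the two coverage errors can be at the same time.

We consider bounded, possibly randomized lower prediction bounds, conditionally independent censoring, and a covariate on $[0,1]^d$ with density bounded away from zero. Suppose that this density and both hazards are $s$-Hölder in the covariate, with $s>d/4$. If the root mean squared error of the training-set conditional coverage must be $O(v)$, where $v=n^{-\kappa}$ and $0<\kappa<1/2$, then the smallest worst-case marginal coverage error has exact order $(nv)^{-4s/d}$. The optimal marginal error is $n^{-4s/d+o(1)}$ without a constraint, but only $n^{-2s/d+o(1)}$ under root-$n$ concentration.

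For unequal smoothness, with the orders of the two hazards summing to more than $d/2$, root-$n$ concentration worsens the marginal exponent exactly when all three functions have positive smoothness. It halves the exponent exactly when that sum is at most three times the smallest of the three orders.

## 1 Introduction

A lower prediction bound (LPB) for a time-to-event outcome should be exceeded by a new survival time with probability $1-\alpha$. Because the bound is learned from data, its coverage is random. Marginal validity concerns the mean of this coverage, and training-set conditional validity concerns its fluctuations.

For fully observed outcomes, the two goals do not compete. Smoothed split conformal prediction has exact marginal coverage, and its training-set conditional coverage is within $O_p(n^{-1/2})$ of the target (Vovk et al., 2005; Vovk, 2012).

Under covariate-dependent censoring with an unknown law, the available guarantees are approximate. Candès et al. (2023) and Gui et al. (2024) treat recorded censoring times, and Sesia and Svetnik (2024) and Farina et al. (2025) treat ordinary right-censoring. Si and Qiu (2025) calibrate with an efficient one-step estimator. They prove asymptotic training-set conditional validity and, with a modified selection rule, doubly robust marginal validity. Error bounds in this literature involve nuisance estimation errors or their products. For $s$-smooth nuisance functions of $d$ covariates, the product of two optimal estimation rates is $n^{-2s/(2s+d)}$. These results do not say how accurate marginal coverage can be, or whether the most accurate procedure can also have concentrated coverage.

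In this paper, we answer both questions for bounded, possibly randomized LPBs over Hölder models with a covariate density bounded away from zero. Let $b$ be the worst-case marginal error and $v$ the worst-case root mean squared training-set conditional error. When the density and both hazards have smoothness $s>0$, every procedure satisfies
$$b\gtrsim (nv)^{-4s/d}.$$
We attain this curve at every feasible $v=n^{-\kappa}$ with $0<\kappa<1/2$. Marginal error can therefore be far smaller than the product rate, and smaller than $1/n$ once $s>d/4$. For such $s$, however, requiring root-$n$ concentration halves the exponent. We also treat unequal smoothness, the doubly robust case, and guarantees of probably approximately correct (PAC) type.

Bian and Barber (2023) show that some marginally valid methods lack training-set conditional validity, whereas our obstruction applies to every method. Pournaderi (2026) and Isaev et al. (2026) give lower bounds for realized coverage under covariate shift, rather than for its mean. Our question is a prediction analogue of the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023).

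The lower bound combines a change-of-expectation inequality, as in the latter paper, with the cellwise mixtures of Birgé and Massart (1995) and Robins et al. (2009). It also uses moment matching (Lepski et al., 1999), which Aronow and Lopatto (2026) apply to rough designs. Prediction adds a difficulty, since coverage depends jointly on the unknown law and on the learned bound. The upper bounds borrow truncated higher-order expansions from Kerkyacharian and Picard (1996) and Robins et al. (2008), and separate undersmoothed nuisance fits from Newey and Robins (2018).

Section 2 defines the model and the two errors. Section 3 constructs our procedures, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Right-censored data

Let $W\in[0,1]^d$ be a covariate, $T>0$ a survival time, and $C>0$ a censoring time. We observe $n$ independent copies of $O=(W,\Delta,Y)$, where $Y=T\wedge C$ and $\Delta=1\{T\le C\}$. The conditional survival functions of $T$ and $C$ are $S(t\mid w)$ and $G(t\mid w)$. We scale the time horizon to one.

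Fix $\alpha\in(0,1)$, orders $s_T,s_C,s_W\ge0$, and a constant $K$. The model $\mathcal P$ consists of the laws satisfying three conditions.

**Condition 1 (Conditional independence).** $T$ and $C$ are independent given $W$.

**Condition 2 (Positivity).** $W$ has a density $f\ge1/K$, and $\Pr(T>1)\le1-\alpha-1/K$.

**Condition 3 (Smoothness).** On $[0,1]$, the times $T$ and $C$ have conditional hazards $\lambda$ and $\gamma$. For every $t\le1$, the functions $\lambda(t\mid\cdot)$, $\gamma(t\mid\cdot)$ and $f$ have Hölder norms at most $K$, of orders $s_T$, $s_C$ and $s_W$ respectively.

Hölder norms include the supremum norm, and order zero means boundedness only. No smoothness in time is assumed. We put $\lambda_0=\log\{4/(1-\alpha)\}$ and assume $K\ge 2\lambda_0\vee\{2/(1-\alpha)\}$. Throughout,
$$\sigma=s_T+s_C,\qquad s_*=\min(s_T,s_C,s_W).$$

### 2.2 Lower prediction bound

An LPB is a measurable function $L(w,u)\in[0,1]$. It is evaluated at a new covariate and an independent uniform variable $U$. Its coverage is
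$$\Psi(P;L)=\Pr{}_P\{T>L(W,U)\}.$$
Randomization is allowed, as in smoothed conformal prediction. Si and Qiu (2025) also assume a bounded horizon. Without one, the useless bound that equals $\infty$ with probability $\alpha$ and zero otherwise would be exact.

A procedure $\hat L$ maps the data $\mathcal D$, including any auxiliary randomness, to an LPB. Its marginal and training-set conditional errors are
$$b(\hat L)=\sup_{P\in\mathcal P}\big|E_P\Psi(P;\hat L)-(1-\alpha)\big|,\qquad v_q(\hat L)=\sup_{P\in\mathcal P}\big\|\Psi(P;\hat L)-(1-\alpha)\big\|_q,$$
where $\|\cdot\|_q$ is the $L_q$ norm over $\mathcal D$. Note that $b\le v_q\le1$ for $q\ge1$.

All statements are for sufficiently large $n$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the model and on fixed tuning parameters and moment orders. They never depend on $n$, $P$ or the LPB. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly over $\mathcal P$.

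## 3 Methodology

We first construct two estimators of the coverage of a fixed, nonrandomized $L$, which need not be smooth. We then turn either estimator into an LPB with errors of the same order.

The data are divided into folds with independent Poisson sizes whose means sum to at most $n/2$. If the sizes sum to more than $n$, an event of negligible probability, we return $\hat L=0$. We may therefore treat the folds as independent Poisson samples. There are boundedly many *large* folds, of mean size $n'\asymp n$, and $O(\log n)$ *small* folds, of a common mean size of order $n/\log n$.

### 3.1 Estimation of nuisance functions

We use a local version of the least squares estimator of Aalen (1989). Let $\mathcal A$ be a dyadic partition of $[0,1]^d$ into cubes of side $H$, where $H^d\asymp\log^3n/n$. Put $p=\lceil s_T\vee s_C\rceil$. On each cube, let $e(w)$ be a basis of the polynomials of degree at most $p$, orthonormal under the uniform law on that cube.

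Fix a fold, and let $m$ be its mean size times $H^d$. Let $N_i^T$ and $N_i^C$ count the observed event and the observed censoring of individual $i$. Summing over the observations in the cube of $w$, define
$$\Sigma(u)=\sum_i1\{Y_i\ge u\}e(W_i)e(W_i)^\top,\qquad \hat\Lambda(du\mid w)=I(u)\sum_i e(w)^\top\Sigma(u)^{-1}e(W_i)\,N_i^T(du).$$
Here $I(u)$ indicates that the cube holds at most $2Km$ observations and that the least eigenvalue of $\Sigma(u)$ is at least $m\exp(-2K)/(2K)$. Define $\hat\Gamma$ in the same way from $N_i^C$.

### 3.2 One-step estimator

Compute $\hat\Lambda$ and $\hat\Gamma$ on two different large folds. Suppressing $w$, set
$$\hat Q(u,t)=\prod_{u<z\le t}\{1-\hat\Lambda(dz)\},\qquad \hat B(u)=\prod_{z<u}\{1+\hat\Gamma(dz)\}.$$
On a third large fold, compute $\hat\psi(L)=\sum_i\phi(O_i)/n'$, where
$$\phi(O)=\hat Q(0,L)-\int_{(0,L]}\hat Q(u,L)\hat B(u)\big[N^T(du)-1\{Y\ge u\}\hat\Lambda(du)\big]\tag{1}$$
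and all functions are evaluated at $W$. This is the estimating function of Si and Qiu (2025), with the possibly nonmonotone nuisance estimates $\hat Q(0,\cdot)$ and $1/\hat B$. The plus sign makes $\hat B$ nearly unbiased for $1/G$ when $\gamma$ is smooth.

### 3.3 Multiscale estimator

Suppose that $s_*>0$. Fix $\kappa\in(0,1/2)$, and put $v=n^{-\kappa}$ and $\rho=1-2\kappa$. The second estimator accepts fluctuations of size $v$ in exchange for a smaller bias. It involves two large fixed integers $J$ and $M$.

**Expansion of the coverage.** Let $\tilde f$ be a histogram from a large fold, on dyadic cubes of volume of order $n^{-1/2}$, clipped to $[1/K,K]$. Let $\bar\Lambda$ and $\bar\Gamma$ be the expectations of $\hat\Lambda$ and $\hat\Gamma$ for a small fold. Lemma 5 shows that they have time derivatives $\bar\lambda$ and $\bar\gamma$. Define
$$\zeta=f/\tilde f,\qquad R=\zeta SG\exp(\bar\Lambda+\bar\Gamma),\qquad x=(\lambda-\bar\lambda)R,\qquad y=(\gamma-\bar\gamma)R.$$
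Then $R(u)=\zeta-\int_0^u(x+y)$, and therefore
$$\Psi(P;L)=\int\tilde f\exp\{-\bar\Lambda(L)\}\,g_L(x,y,\zeta)\,dw,\qquad g_t(x,y,\zeta)=\zeta\exp\Big\{-\int_0^t\frac{x(u)\,du}{\zeta-\int_0^u(x+y)}\Big\}.\tag{2}$$

Expand $g_t$ in $x$, $y$ and $\zeta-1$ by the geometric and exponential series, and keep the terms of degree at most $J$. After multiplying out the powers of $\zeta-1$, we obtain a finite sum of monomials $F_t[a_1,\dots,a_j]$ with $a_i\in\{x,y,\zeta\}$. Each $F_t$ integrates a known bounded kernel against the product of its arguments. We regard these arguments as signed measures, with $\zeta$ on a one-point space.

Since $g_t(0,y,\zeta)=\zeta$ and $g_t(x,0,\zeta)=\zeta-\int_0^tx$, every monomial with $j\ge2$ can be taken to have $(a_1,a_2)=(x,y)$.

**Choice of resolutions.** Take nested dyadic partitions into $k_l\asymp n^{1+l\rho/M}$ cubes, for $0\le l\le\bar l$. The integer $\bar l$ is fixed so that $k_{\bar l}\ge n^{2\sigma/s_*}$. Let $\Pi_l$, with kernel $\Pi_l(w,w')$, be the $L_2(dw)$ projection onto piecewise polynomials of degree at most $2p$ on partition $l$. Write $\nabla_0=\Pi_0$ and $\nabla_l=\Pi_l-\Pi_{l-1}$. We replace each monomial by the sum of $F_t[\nabla_{l_1}a_1,\dots,\nabla_{l_j}a_j]$ over the tuples satisfying
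$$\sum_i l_i-\max_i l_i\le M.\tag{3}$$

**Estimation of the factors.** Given independent copies $Z_1,Z_2,\dots$ of a bounded variable $Z$, the statistic
$$\sum_{i=0}^{\lceil\log n\rceil}Z_1\cdots Z_i/i!$$
is bounded and has negligible bias for $\exp(EZ)$. Using small folds, we obtain in this way estimators $\hat E_-$ of $\exp(-\bar\Lambda)$ and $\hat E_+$ of $\exp(\bar\Lambda+\bar\Gamma)$. We estimate $\Pi_lx$ from a large fold by
$$\frac1{n'}\sum_i\frac{\Pi_l(w,W_i)}{\tilde f(W_i)}\,\hat E_+(u\mid W_i)\big[N_i^T(du)-1\{Y_i\ge u\}\hat\Lambda(du\mid W_i)\big],\tag{4}$$
where $\hat\Lambda$ comes from one more small fold. For $\Pi_ly$ we use $N_i^C$ and $\hat\Gamma$ instead. For $\Pi_l\zeta$ we use $\sum_i\Pi_l(w,W_i)/\{n'\tilde f(W_i)\}$.

Each argument of a monomial receives its own folds, and so does $\hat E_-$. Substituting these estimators into the truncated form of (2) defines the multiscale estimator $\hat\psi(L)$.

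### 3.4 Selection of the lower prediction bound

Let $\mathcal L$ be a list of at most $n$ nonrandomized LPBs that contains the constants zero and one. It may be learned from separate data, for example as a grid of fitted conditional quantiles.

Inverting an estimated coverage curve would introduce a new bias. We instead randomize between two candidates. Coverage is affine in the mixing weight, so repeated corrections remove the inversion bias.

**Algorithm 1.** The inputs are $\mathcal L$, an estimator $\hat\psi$, a tolerance $\eta$, and a fixed number of iterations. Each step and each iteration uses fresh folds.

1. Estimate the coverage of every candidate. Let $L^0$ have the smallest estimate among those at least $1-\alpha+2\eta$. Let $L^1$ have the largest estimate among those at most $1-\alpha-2\eta$. If either does not exist, return zero.
2. Set $\hat D=\{\hat\psi(L^0)-\hat\psi(L^1)\}\vee\eta$ and $\pi=0$.
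3. At each iteration, replace $\pi$ by the projection onto $[0,1]$ of
$$\pi+\frac{(1-\pi)\hat\psi(L^0)+\pi\hat\psi(L^1)-(1-\alpha)}{\hat D}.$$
4. Return the LPB that equals $L^1(w)$ when $u\le\pi$ and $L^0(w)$ otherwise.

## 4 Theoretical guarantee

Our first result applies to every procedure and all smoothness orders.

**Theorem 1 (Lower bound).** *Fix $q\in(1,2]$ and an integer $j\ge1$. Under Conditions 1–3, every procedure satisfies $v_q(\hat L)\gtrsim n^{-1/2}$ and*
$$b(\hat L)\gtrsim\Big[n\{n\,v_q(\hat L)^2\}^{1/j}\Big]^{-\{\sigma+(j-1)s_*\}/d}.\tag{5}$$
*If $j=1$ or $s_*=s_T\wedge s_C$, this holds even when $W$ is known to be uniform.*

For $j=1$, the bound is $b\gtrsim(nv_q)^{-2\sigma/d}$. Informally, joint variation of the two hazards inside $k$ small cubes changes coverage by $k^{-\sigma/d}$. It can be detected only from pairs of observations in a common cube, and there are about $n^2/k$ such pairs. Correcting for it therefore makes coverage fluctuate by $\sqrt k/n$. Larger values of $j$ hide the variation from all groups of at most $j$ observations.

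**Theorem 2 (Attaining the trade-off).** *Assume Conditions 1–3 with $s_*>0$. Let $v=n^{-\kappa}$ with $0<\kappa<1/2$, and suppose that*
$$b_n:=n^{-\sigma/d}(nv^2)^{-\min(\sigma,3s_*)/d}\le v.$$
*Algorithm 1, with the multiscale estimator, $\eta=\sqrt v$, and enough iterations, satisfies $b(\hat L)\lesssim b_n$ and $v_r(\hat L)\lesssim v$ for every fixed $r\ge2$.*

When $\sigma\le3s_*$, we have $b_n=(nv)^{-2\sigma/d}$, so Theorems 1 and 2 match up to constants. In this case the requirement $b_n\le v$ excludes only unattainable orders of $v$, because $b\le v_2$.

**Theorem 3 (Root-$n$ concentration).** *Assume Conditions 1–3 with $\sigma>d/2$. Algorithm 1, with the one-step estimator, $\eta=n^{-1/4}$, and enough iterations, satisfies $b(\hat L)\lesssim(\log^3n/n)^{\sigma/d}$ and $v_r(\hat L)\lesssim n^{-1/2}$ for every fixed $r\ge2$.*

For $\sigma>d/2$, these results give the following optimal exponents. An entry $a$ means a marginal error of $n^{-a+o(1)}$.

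| Smoothness | Subject to $v_2\lesssim n^{-1/2}$ | Unconstrained |
|---|---|---|
| $\sigma\le3s_*$ | $\sigma/d$ | $2\sigma/d$ |
| $0<3s_*<\sigma$ | $\sigma/d$ | between $(\sigma+3s_*)/d$ and $3(\sigma+s_*)/(2d)$ |
| $s_*=0$ | $\sigma/d$ | $\sigma/d$ |

The last column uses (5) with $j=1$, $j=2$ and arbitrarily large $j$, respectively. It is compared with Theorem 2 as $\kappa\downarrow0$, or with Theorem 3 in the last row. The interval in the middle row lies strictly between $\sigma/d$ and $2\sigma/d$. Thus root-$n$ concentration worsens the exponent if and only if $s_*>0$, and halves it if and only if $\sigma\le3s_*$.

The last row quantifies double robustness. Suppose that one hazard is $s$-smooth, with $s>d/2$, and the other is merely bounded. The one-step procedure attains the exponent $s/d$ without knowing which hazard is smooth. No procedure has a better exponent, even for a known uniform covariate.

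The trade-off persists when only undercoverage is controlled, and only with high probability.

**Corollary 4 (PAC form).** *Assume Conditions 1–3 with $d/2\le\sigma\le3s_*$. Let $\epsilon=n^{-\kappa_1}$ and $\beta=n^{-\kappa_2}$, where $0<\kappa_1<1/2$ and $\kappa_2>0$. Among procedures satisfying*
$$\Pr{}_P\{\Psi(P;\hat L)\ge1-\alpha-\epsilon\}\ge1-\beta\quad\text{for all }P\in\mathcal P,\tag{6}$$
*the smallest marginal error is $\{n(\epsilon\vee\beta)\}^{-2\sigma/d}n^{o(1)}$.*

## 5 Discussion

The results show how far calibration by a one-step estimator can go. When $\sigma>d/2$, the estimating function of Si and Qiu (2025), with our nuisance fits and selection rule, has the best marginal error compatible with root-$n$ concentration, up to logarithms. Any polynomial improvement must give up that concentration.

The conflict concerns moments of the coverage, or PAC guarantees with a polynomially small failure probability. Under the assumptions of Corollary 4, requiring (6) with a fixed $\beta$ does not restrict the marginal exponent. The large corrections can then be placed on the exceptional training sets, about which (6) says nothing.

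Our errors are worst-case over $\mathcal P$, so the lower bounds do not contradict pointwise asymptotic guarantees. The procedures use the smoothness orders and many sample splits, and are intended to establish rates rather than for practical use. The exact trade-off for $0<3s_*<\sigma$ remains open.

## Appendix: Proof of theoretical results

We repeatedly use Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12). For martingale differences $Z_i$ and $r\ge2$,
$$E\Big|\sum_iZ_i\Big|^r\lesssim E\Big\{\sum_iE(Z_i^2\mid\mathcal F_{i-1})\Big\}^{r/2}+\sum_iE|Z_i|^r.\tag{7}$$

### A.1 Lower bound

**Proof of Theorem 1.** Let $P_0$ have a uniform covariate and both hazards equal to $\lambda_0$. Let $P_1$ differ only in having event hazard $\lambda_0+n^{-1/2}$. Comparing the two exponential survival functions gives, for every $L$,
$$\Psi(P_0;L)-\Psi(P_1;L)\gtrsim n^{-1/2}\{1-\Psi(P_0;L)\}.$$
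The two absolute coverage errors thus sum to at least a constant times $n^{-1/2}$. The sample laws have bounded Kullback–Leibler divergence, so their overlap $\int dP_0^n\wedge dP_1^n$ is bounded below. Hence $v_q\gtrsim n^{-1/2}$.

For (5), write $b=b(\hat L)$ and $v=v_q(\hat L)\vee n^{-1/2}$. We may assume $b\le\alpha/4$. Apply the procedure to $n$ randomly chosen points of a Poisson sample of mean size $2n$, and return zero if there are too few. The resulting procedure has marginal error $b'\le b+\exp(-cn)$ and $L_q$ error at most $2v$.

Let $A\ge1$ be a large constant, chosen last. Until then, no constant depends on $A$. Partition $[0,1]^d$ into $k=h^{-d}$ cubes, where $1/h=\lceil\{An(nv^2)^{1/j}\}^{1/d}\rceil$. Then
$$n/k\le1/A,\qquad \mu:=k(n/k)^{j+1}\le1/(Av^2).\tag{8}$$

**Step 1: A family with affine likelihood.** Put $\delta=\frac12\{\alpha/(2K^2)\}^{j+1}$. Choose smooth functions $\varphi$ and $\tilde\varphi$, compactly supported in the open unit cube, such that:

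- $0\le\varphi\le1$, and $\varphi=1$ outside a set of volume at most $\delta$;
- $\tilde\varphi=1$ on the support of $\varphi$, and $\int\tilde\varphi=0$.

Rescale both functions to each cube. Give each cube its own parameter $\theta\in[0,\infty)^3$, and on that cube set
$$x=\theta_1\varphi,\qquad y=\theta_2\varphi,\qquad \zeta=1+\theta_3\tilde\varphi,\qquad R(t)=\zeta-(x+y)t.$$
Define a law by
$$f=\zeta,\qquad\lambda(t)=\lambda_0+x/R(t),\qquad\gamma(t)=\lambda_0+y/R(t)\qquad(t\le1),$$
with both hazards equal to $\lambda_0$ after time one.

We will have $\theta_i\le ja_i$, where $(a_1,a_2,a_3)\le\epsilon_0(h^{s_T},h^{s_C},h^{s_W})$ coordinatewise. In rescaled coordinates, derivatives of $x/R$, $y/R$ and $\zeta-1$ of any fixed order are $O(a_1)$, $O(a_2)$ and $O(a_3)$. These functions vanish near the cube boundaries. For a small constant $\epsilon_0$, all the laws therefore belong to $\mathcal P$. Each cube has probability $1/k$.

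We have $fSG=\exp(-2\lambda_0t)R(t)$ for $t\le1$. Consequently, the density of one observation relative to $P_0$ is
$$R(Y\wedge1)+1\{Y\le1\}\frac{\Delta\cdot x+(1-\Delta)\cdot y}{\lambda_0}.\tag{9}$$
This density is affine in $\theta$, has a bounded gradient, and lies in $[1/2,2]$ for small $\epsilon_0$.

In contrast, $fS=\exp(-\lambda_0t)g_t$ is not affine. The binomial series gives
$$g_t=\zeta\Big\{1-\frac{(x+y)t}{\zeta}\Big\}^{x/(x+y)}=\zeta-xt-\sum_{i\ge2}\frac{t^i}{i!}\,\zeta^{1-i}\,x\prod_{l=1}^{i-1}\{(l-1)x+ly\}.\tag{10}$$

Obtain $(j_1,j_2,j_3)$ from $(1,1,0)$ by adding $j-1$ to the first coordinate at which $(s_T,s_C,s_W)$ equals $s_*$. Let $\partial$ be the mixed derivative in $\theta$ with these orders. Its total order is $j+1$.

The polynomials in the sum in (10) have nonnegative coefficients. The one with $i=j_1+j_2$ contains $x^{j_1}y^{j_2}$ with a positive coefficient. Differentiation in $\theta$ contributes the factor $\varphi^{j_1+j_2}\tilde\varphi^{j_3}=\varphi^{j_1+j_2}$. Thus, with $\chi=(-1)^{j_3+1}$,
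$$\chi\,\partial\{f(w)S(t\mid w)\}\ge c\,t^{j+1}1\{\varphi(w)=1\}.\tag{11}$$

**Step 2: Two priors.** Start with $(a_1,a_2,a_3)=\epsilon_0(h^{s_T},h^{s_C},h^{s_W})$. Decrease $a_1$ if necessary so that
$$D:=a_1^{j_1}a_2^{j_2}a_3^{j_3}=\min\big\{\epsilon_0^{j+1}h^{\sigma+(j-1)s_*},\ \sqrt A\,v\big\}.\tag{12}$$
In particular, $D\le1$ and $D^2\mu\le1$.

Let $\theta_i=a_iB_i$, with independent $B_i\sim\mathrm{Binomial}(j_i,1/2)$. Let $\pi_+$ and $\pi_-$ be the laws of $\theta$ given that $j+1-\sum_iB_i$ is even and odd, respectively. Their difference is a multiple of a mixed finite difference. Repeated use of the fundamental theorem of calculus gives, for every smooth $F$,
$$\int F\,d(\pi_+-\pi_-)=2^{-j}D\int\partial F\,d\nu,\tag{13}$$
where $\nu$ is a probability measure on $\prod_i[0,j_ia_i]$.

Draw the parameters independently across cubes from $\pi_\pm$, and write $E_\pm$ for the resulting expectations. When $j_3=0$, the covariate is always uniform.

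**Step 3: The likelihood ratio.** The number $N_c$ of observations in cube $c$ is Poisson with mean $2n/k$ under every parameter. By (9), their likelihood $\ell_c(\theta)$ is a polynomial of degree at most $N_c$, with values in $[2^{-N_c},2^{N_c}]$. Put
$$\xi_c=\frac{\int\ell_c\,d\pi_+}{\int\ell_c\,d\pi_-}-1.$$
By (13), $\xi_c=0$ when $N_c\le j$, and always $|\xi_c|\le DK_1^{N_c}$ for a constant $K_1$. Under $E_-$, the $\xi_c$ are therefore independent and centered, with $E_-|\xi_c|^r\lesssim D^r\mu/k$ for each fixed $r\ge2$.

Fix an even integer $r\ge q/(q-1)$. Expanding the power gives $E_-(1+\xi_c)^r\le1+O(D^2\mu/k)$. Hence all partial products of the likelihood ratio $Z=\prod_c(1+\xi_c)$ have bounded $L_r$ norms. They form a martingale, so (7) and (8) give
$$v\|Z-1\|_r\lesssim vD(\mu^{1/2}+\mu^{1/r})\le2DA^{-1/r}.\tag{14}$$

**Step 4: The coverage gap.** Let $X_\pm=E_\pm\{\Psi(P;\hat L)\mid\mathcal D\}$. Independence across cubes gives
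$$X_\pm=\iint m_\pm(\hat L(w,u),w)\,dw\,du,\qquad m_\pm(t,w)=\frac{\int f(w)S(t\mid w)\,\ell_c\,d\pi_\pm}{\int\ell_c\,d\pi_\pm}\quad(w\in c).$$
If $N_c=0$, we apply (11) and (13) directly. Otherwise, we apply (13) to the numerator and the denominator separately. For a constant $K_2$, the two cases yield
$$\chi\{m_+(t,w)-m_-(t,w)\}\ge c_0D\big[t^{j+1}-1\{\varphi(w)\ne1\}\big]-DK_2^{N_c}1\{N_c\ge1\}.$$
This holds for all $t\in[0,1]$, so it also holds at the data-dependent value $\hat L(w,u)$.

Every law in $\mathcal P$ satisfies $1-\Psi(P;L)\le K^2\iint L$. Since $b'\le\alpha/2$, Jensen's inequality gives $E_+\iint\hat L^{j+1}\ge2\delta$. Also $E[K_2^{N_c}1\{N_c\ge1\}]\lesssim n/k\le1/A$. Therefore
$$\chi E_+(X_+-X_-)\ge D\{c_0\delta-O(1/A)\}.\tag{15}$$

**Step 5: Conclusion.** We have the identity
$$E_+X_+-E_-X_-=E_+(X_+-X_-)+E_-\big[\{X_--(1-\alpha)\}(Z-1)\big].$$
The left side is at most $2b'$ in absolute value. By conditional Jensen, $X_--(1-\alpha)$ has $L_q$ norm at most $2v$ under $E_-$. Hölder's inequality, (14) and (15) now give
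$$2b'\ge D\{c_0\delta-O(A^{-1/r})\}.$$
For large $A$ and $n$, it follows that $b\ge c_0\delta D/8$, because $D$ is at least a fixed negative power of $n$.

Choose $A$ also to satisfy $\sqrt A>8/(c_0\delta)$. Since $b\le v$, the minimum in (12) must then be its first entry. Substituting the value of $h$ proves (5). ∎

### A.2 Nuisance functions and the one-step estimator

**Lemma 5.** *For a large or small fold, $\hat\Lambda(\cdot\mid w)$ has total variation $O(1)$ and quadratic variation $O(1/m)$ on $[0,1]$. Its compensator has a density $\lambda^*(u\mid w)$ that is a polynomial of degree at most $p$ on each cube, and*
$$|\lambda^*-\lambda|\lesssim H^{s_T}+1\{I(1)=0\}.$$
*The event $I(1)=0$ has negligible probability. The same statements hold for $\hat\Gamma$, with $\gamma^*$, $\gamma$ and $s_C$.*

**Proof.** There are at most $2Km$ jumps, each of size $O(1/m)$. In the filtration that reveals all covariates at time zero, $I$ and $\Sigma$ are predictable. By Condition 1,
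$$\lambda^*(u\mid w)=I(u)\sum_i1\{Y_i\ge u\}\,e(w)^\top\Sigma(u)^{-1}e(W_i)\,\lambda(u\mid W_i).$$
When $I(u)=1$, these weights reproduce polynomials of degree at most $p$ and have a bounded absolute sum. Taylor approximation gives the error bound, since $I$ is nonincreasing.

The expected number of observations in the cube is at most $Km$. The least eigenvalue of $E\Sigma(1)$ is at least $m\exp(-2K)/K$. Chernoff bounds for the count and for the entries of $\Sigma(1)$ give $\Pr\{I(1)=0\}\lesssim\exp(-cm)$. Finally, $m\gtrsim\log^2n$. ∎

**Lemma 6.** *If $\sigma>0$, the one-step estimator satisfies $|E\hat\psi(L)-\Psi(P;L)|\lesssim H^\sigma$ and $\|\hat\psi(L)-E\hat\psi(L)\|_r\lesssim n^{-1/2}$ for every fixed $r\ge2$.*

**Proof.** Fix $w$. Put $V(u)=G(u)\hat B(u+)$ and $Z_u(t)=\hat Q(u,t)S(u)/S(t)$. These processes start at one and have uniformly bounded variation. They satisfy
$$dV=V(u-)(d\hat\Gamma-\gamma\,du),\qquad dZ_u=-Z_u(t-)(d\hat\Lambda-\lambda\,dt).$$
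Lemma 5 and the martingale isometry give
$$\Big|\frac d{du}EV(u)\Big|\lesssim H^{s_C},\qquad\|V(u)-1\|_2\lesssim H^{s_C}+m^{-1/2},$$
$$|EZ_u(t)-1|\lesssim H^{s_T},\qquad\|Z_u(t)-1\|_2\lesssim H^{s_T}+m^{-1/2}.$$

Let $X(u)=S(u)\hat Q(u,L)=S(L)Z_u(L)$. Then $dX=S(u)\hat Q(u,L)(d\hat\Lambda-\lambda\,du)$. Given the nuisance folds and $W=w$, the mean of (1) is $S(L)+\varepsilon(w)$, where
$$\varepsilon(w)=\int_{(0,L]}\{V(u-)-1\}\,X(du)=\int_{(0,L]}\{S(L)-X(u)\}\,V(du).$$
The processes $X$ and $V$ are independent, so the second form gives $|E\varepsilon(w)|\lesssim H^\sigma$. Applying Cauchy–Schwarz and independence to each form gives
$$E\varepsilon(w)^2\lesssim H^{2(s_T\vee s_C)}+1/m\lesssim1/m.$$

The integrals of $f\varepsilon$ over the cubes of $\mathcal A$ are independent and $O(H^d)$. Their variances sum to $O(H^d/m)=O(1/n)$. By (7), their centered sum has $L_r$ norm $O(n^{-1/2})$. The evaluation fold contributes the same order, because $\phi$ is bounded. ∎

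### A.3 The multiscale estimator

**Lemma 7.** *Under the assumptions of Theorem 2, and for large enough $J$ and $M$, the multiscale estimator satisfies $|E\hat\psi(L)-\Psi(P;L)|\lesssim b_n$ and $\|\hat\psi(L)-\Psi(P;L)\|_r\lesssim v$ for every fixed $r\ge2$.*

**Proof.** We condition on $\tilde f$. Since $s_W>0$, Chernoff bounds give $\sup|\zeta-1|\le n^{-c}$ outside an event of negligible probability. Steps 1 and 2 assume this inequality. Step 3 holds for every $\tilde f$, and shows that the exceptional event contributes negligibly.

**Step 1: Approximation.** By Lemma 5, $\bar\lambda=E\lambda^*$ is a polynomial on each cube of $\mathcal A$, within $O(H^{s_T})$ of $\lambda$. Its difference from a Taylor polynomial of $\lambda$ therefore has $i$th derivatives of order $H^{s_T-i}$. Hence $\bar\lambda$ has bounded $s_T$-Hölder norm on the cube, and similarly $\bar\gamma$ has bounded $s_C$-Hölder norm. It follows that $R$ and $\zeta$ have bounded $s_*$-Hölder norms there.

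On a level-$l$ cube, approximate $\lambda-\bar\lambda$ and $R$ separately by polynomials of degree at most $p$, and multiply the approximations. The projection $\Pi_l$ is bounded in supremum norm, so
$$|x|\lesssim H^{s_T},\qquad|x-\Pi_lx|\lesssim k_l^{-s_T/d}+H^{s_T}k_l^{-s_*/d}.\tag{16}$$
The same bounds hold for $y$ with $s_C$. Every $a\in\{x,y,\zeta\}$ also satisfies
$$|a|\lesssim1,\qquad|a-\Pi_la|\lesssim k_l^{-s_*/d}.\tag{17}$$

If $x$, $y$ and $\zeta-1$ are bounded in absolute value by a small $z$, the series for $g_t$ is majorized by that of $(1+z)\exp\{z/(1-3z)\}$. Here $z$ is a negative power of $n$, so truncation at a large fixed degree $J$ costs $O(b_n)$. Replacing each argument by its projection at level $\bar l$ costs $O(n^{-2\sigma/d})=O(b_n)$.

The mean of (4) is $\Pi_lx$, up to a negligible error in total variation. The other factors behave in the same way, and factors in a monomial are independent. It remains to bound the finitely many tuples that violate (3).

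**Step 2: Omitted tuples.** An omitted tuple has $j\ge2$, so $(a_1,a_2)=(x,y)$. Put $t_i=(l_i-1)_+\rho/M$. Bound the first two factors by (16) and its analogue for $y$, and the others by (17). For $l_i\ge1$, these bounds are applied at level $l_i-1$.

Expand the resulting product into at most four terms. In each term, call a factor with $l_i\ge1$ *direct* if $i\le2$ and it contributes the first summand in (16). Call every other factor with $l_i\ge1$ *indirect*, and let $N$ be their number. Writing $(s_1,s_2)=(s_T,s_C)$, the term is bounded by a multiple of $n^{-(\sigma+\mathcal E)/d}$, where
$$\mathcal E=\sum_{\rm direct}s_it_i+s_*\sum_{\rm indirect}(1+t_i).$$
The multiple is a constant if both of the first two factors are direct, and at most a power of $\log n$ otherwise.

Let $\sigma'=\min(\sigma,3s_*)$. Choose $s_i'\in[s_*,s_i]$ with $s_1'+s_2'=\sigma'$. Put $\rho'=\rho(1-2/M)$. Since $\rho<1$, we can fix $M$ so that $(1+2\rho')/3>\rho$. There are three cases.

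- **$N=0$.** Violation of (3) forces $l_1,l_2\ge M+1$. Both factors are direct, and $\mathcal E\ge\sigma'\rho$.

- **$N=1$.** Let $\tau_1,\tau_2$ be the values of $t_i$ for the two possible direct factors, taken as zero when absent. Let $\tau_3$ be the value for the indirect factor. Violation of (3) implies that any two of these sum to at least $\rho'$. The numbers $s_1',s_2',s_*$ lie in $[s_*,2s_*]$, so they satisfy the triangle inequalities. Thus $s_1'\tau_1+s_2'\tau_2+s_*\tau_3$ is a nonnegative combination of the three pair sums, with total weight $(\sigma'+s_*)/2$. Hence
$$\mathcal E\ge s_*+(\sigma'+s_*)\rho'/2\ge\sigma'(1+2\rho')/3>\sigma'\rho.$$

- **$N\ge2$.** At most $N+2$ levels are positive, and they sum to at least $M+2$. Thus $\sum_it_i\ge\rho-N\rho/M$, and
$$\mathcal E\ge s_*(N+\rho-N\rho/M)\ge s_*(2+\rho')>\sigma'\rho.$$

The strict inequalities absorb the logarithms. Every omitted tuple is therefore $O(n^{-(\sigma+\sigma'\rho)/d})=O(b_n)$.

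**Step 3: Moments.** Condition (3) is preserved when a level is lowered. Expanding the $\nabla_l$ thus writes $\hat\psi$ as a signed sum of boundedly many terms $V$, each built from estimators of $\Pi_{l_i}a_i$ with levels satisfying (3). Fix one term, and relabel its arguments so that $l_1$ is largest. Put
$$\omega=\prod_{i\ge2}(k_{l_i}/k_0)\lesssim n^\rho=nv^2.$$

Condition on the small folds. The contributions $V_c$ of the $k_0$ level-zero cubes are then independent. Let $N_c$ count the observations in cube $c$ from the $j$ large folds. It is Poisson with bounded mean. Let $T_c$ count the tuples in $c$, with one point from each fold, in which point $i$ shares its level-$l_i$ cube with the first point for every $i$.

The kernel $\Pi_l$ is $O(k_l)$ and vanishes across level-$l$ cubes. Each observation contributes a measure of bounded total variation in (4). Integrating over $w$ therefore gives
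$$|V_c|\lesssim(\omega/n)T_c.$$
Given the fold counts in $c$, each tuple is counted with probability $O(1/\omega)$, because $f$ is bounded above and below. Since $T_c\le N_c^j$,
$$ET_c^r\le E\{N_c^{j(r-1)}T_c\}\lesssim1/\omega.$$
It follows that $\sum_cE|V_c|^r\lesssim(\omega/n)^{r-1}\lesssim v^{2r-2}$ for every $r\ge2$. By (7), $V$ differs from its conditional mean by $O(v)$ in $L_r$.

That conditional mean is a sum of independent contributions from the cubes of $\mathcal A$, each of size $O(H^d)$. It is thus bounded, and its centered $L_r$ norm is $O(H^{d/2})=O(v)$, because $\kappa<1/2$. Combining these bounds with $b_n\le v$ proves the lemma. ∎

### A.4 Selection of the bound

**Lemma 8.** *Let $v=n^{-\kappa}$ and $\eta=n^{-\kappa'}$ with $0<\kappa'<\kappa$. Let $L^0,L^1$ be fixed LPBs with $\Psi(P;L^0)\ge1-\alpha+\eta$ and $\Psi(P;L^1)\le1-\alpha-\eta$. Suppose that their coverage estimators have bias $O(b_n)$ and $L_r$ error $O(v)$ for every fixed $r$, where $n^{-a}\le b_n\le v$ for a fixed $a$. With enough iterations, Steps 2–4 of Algorithm 1 give marginal error $O(b_n)$ and $L_r$ coverage error $O(v)$.*

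**Proof.** Put $D=\Psi(P;L^0)-\Psi(P;L^1)\ge2\eta$ and $\theta=1-D/\hat D$. We have $\|\hat D-D\|_r\lesssim v$. By Markov's inequality, $|\hat D-D|\le\sqrt{v\eta}$ outside an event of negligible probability. Coverage is bounded, so we may discard that event. Then $|\theta|\le\sqrt{v/\eta}$.

Let $z_i$ be the coverage minus $1-\alpha$ after iteration $i$. Before projection, the update produces the error
$$\tilde z_i=\theta z_{i-1}-(1-\theta)\xi_i,$$
where $\xi_i$ is the current estimation error. Given the past, $\xi_i$ has mean $O(b_n)$ and $L_r$ norm $O(v)$.

Since $|z_0|\le D$, we have $|\theta z_0|\le2|\hat D-D|$. Projection can only reduce the absolute error, because the correct weight lies in $[0,1]$. Induction gives $\|z_i\|_r\lesssim v$ for every $i\ge1$.

Projection is active only if $|\tilde z_i|>\eta$. Given $\hat D$, the $L_r$ norm of $\tilde z_i$ is $O(\sqrt{v\eta})$ for every $r$, so projection changes its mean negligibly. Consequently,
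$$|E(z_i\mid\hat D)|\lesssim(v/\eta)^{i/2}+b_n.$$
A fixed number of iterations makes the first term at most $b_n$. ∎

**Proof of Theorems 2 and 3.** Lemma 7 supplies the estimator bounds required by Lemma 8 for Theorem 2. Lemma 6 supplies them for Theorem 3, with $v=n^{-1/2}$ and $b_n=H^\sigma\le v$.

By Markov's inequality and a union bound, all estimates in Step 1 of Algorithm 1 are within $\eta$ of their targets, outside an event of negligible probability. The constant candidates and Condition 2 then ensure that $L^0$ and $L^1$ exist. They satisfy the coverage inequalities of Lemma 8. Apply that lemma conditionally on Step 1. ∎

### A.5 The PAC form

**Proof of Corollary 4.** Put $u=\epsilon\vee\beta$. Under (6), the expected undercoverage is at most $2u$. Thus
$$E|\Psi(P;\hat L)-(1-\alpha)|\le4u+b(\hat L).$$
If $b(\hat L)>u$, the lower bound holds because $u\ge n^{-1/2}\ge(nu)^{-2\sigma/d}$. Otherwise $v_q(\hat L)\le(5u)^{1/q}$. Apply Theorem 1 with $j=1$ and $q$ arbitrarily close to one.

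For the upper bound, apply Theorem 2 to half of the data, with $\kappa$ slightly larger than $\kappa_1$. The resulting $\tilde L$ has coverage within $\epsilon$ of $1-\alpha$, outside an event of negligible probability. If $\beta\le\epsilon$, letting $\kappa\downarrow\kappa_1$ completes the proof.

If $\beta>\epsilon$, let $L^0$ and $L^1$ replace $\tilde L$ by zero and one, respectively, when a coin with success probability $\beta/2$ succeeds. Since $\epsilon=o(\beta)$, their coverages lie above and below $1-\alpha$ by at least a constant times $\beta$. Both are mixtures of at most three nonrandomized bounds, so their coverages can be estimated by linearity.

Apply Lemmas 7 and 8 to the other half of the data, now with $\kappa_2<\kappa'<\kappa<1/2$. This gives marginal error $O(n^{-2\sigma(1-\kappa)/d})$.

Finally, toss the coin once during training instead of at each test point. Marginal coverage is unchanged, and the output equals $\tilde L$ with probability $1-\beta/2$, up to a negligible term. Hence (6) holds. Letting $\kappa\downarrow\kappa_2$ completes the proof. ∎
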